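# Geometric ergodicity of hybrid Metropolis-Hastings algorithms for generalised linear mixed models with unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian analysis of a generalised linear mixed model requires joint simulation of the random effects and the parameters. We study the non-centred random scan algorithm with fixed proposal variances. The covariance of the random effects is σ² times a matrix which is known, or which varies in a uniformly non-degenerate family with a bounded parameter, and the prior density of log σ has monotone tails. If the regression parameter is known or has a conjugate Gaussian prior, then for every exponential family and link function the algorithm is geometrically ergodic if and only if the *prior* density of log σ is halved over a fixed distance in each tail. This holds for random walk and for truncated Langevin updates of the random effects. With an independent Gaussian prior on the regression parameter and random walk updates, the same criterion holds for the binomial-logit model. For the Poisson-log normal model it suffices that, in addition, the non-degenerate fixed effects of any two observations are positively correlated a priori. This extra condition is necessary if the correlation matrix is known and invertible, some count is positive, and the prior of σ has an unbounded right tail which is not extremely light.

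**Keywords:** generalised linear mixed model; geometric ergodicity; Langevin-Hastings algorithm; Metropolis-within-Gibbs; non-centred parametrisation; random walk Metropolis algorithm.

**MSC2020:** 65C05, 65C40, 62J12

## 1 Introduction

Christensen, Møller and Waagepetersen (2001), henceforth CMW, proved geometric ergodicity of the random walk Metropolis algorithm for the random effects in a generalised linear mixed model (GLMM). Their Theorem 1 requires two tail conditions on the link function and an invertible covariance matrix, and their Theorem 2 treats a truncated Langevin-Hastings algorithm. In both theorems the regression parameter β and the covariance matrix Σ are fixed. CMW note that a Gaussian prior on β can be accommodated when Σ is fixed, and they leave open the case with priors on both. That case is the one met in Bayesian applications (Diggle *et al.*, 1998; Christensen and Waagepetersen, 2002).

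Later work has taken several directions. Roy and Zhang (2023) treat further Langevin algorithms for GLMMs, again with β and Σ known. Bhattacharya and Jones (2023), Andrieu *et al.* (2024) and Power (2026) give convergence or acceptance bounds for full-dimensional random walk Metropolis under tail or smoothness conditions, and Fort *et al.* (2003) give sufficient conditions for coordinatewise updating. With unknown variances, geometric ergodicity is known for data augmentation Gibbs samplers in probit and logistic mixed models (Wang and Roy, 2018; Rao and Roy, 2021). Ascolani *et al.* (2024) bound mixing times of Metropolis-within-Gibbs algorithms in hierarchical models with many groups. We know of no earlier result which settles the question of CMW.

In this paper we give necessary and sufficient conditions when Σ contains an unknown scale σ and possibly an unknown correlation parameter. The difficulty is that the acceptance probability for the random effects may tend to zero as σ → ∞, so results for fixed parameters cannot be applied uniformly. Theorem 1 shows that, for known β or a conjugate prior, geometric ergodicity is decided by the prior of σ alone. When all parameters are fixed, it gives Theorem 1 of CMW without any of its three assumptions. Under an independent Gaussian prior on β, Proposition 1 and Theorem 2 show that for Poisson data the answer can also depend on the covariates.

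The model and algorithms are specified in Section 2, and the results are stated and proved in Section 3. Section 4 discusses their scope. Two proofs are deferred to the appendices.

## 2 Background

### 2.1 Generalised linear mixed models with unknown parameters

Given β and the random effects $S=(S_1,\dots,S_n)^{\mathrm T}$, the observations $Y_1,\dots,Y_n$ are independent, with exponential family densities $f(z;\mu_i)=\exp(z\theta_i-A(\theta_i))$ with respect to a measure ν. The means satisfy $g(\mu_i)=S_i+d_i^{\mathrm T}\beta$, where $d_i$ is a covariate vector and the link $g$ is continuous and strictly increasing with range $\mathbb R$. For the observed values $y_i$ we assume that $\{Y_i\le y_i\}$ and $\{Y_i\ge y_i\}$ have positive probability, which is true for almost all data.

We use the non-centred parametrisation (Papaspiliopoulos *et al.*, 2007)
$$S=\sigma Q\gamma,\qquad Q=ZB(\alpha),\qquad \gamma\sim N(0,I_d).\tag{1}$$
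Here $Z$ is any $n\times d$ matrix, and $B(\alpha)$ is a measurable family of invertible matrices with
$$\|B(\alpha)\|\le c_0,\qquad \|B(\alpha)^{-1}\|\le c_0\tag{2}$$
for a constant $c_0$. This covers any covariance matrix, singular or not, which is known up to scale. It also covers the exponential correlation function at distinct locations with range parameter in $]0;\alpha_{\max}]$.

A priori, γ, α and $\tau=\log\sigma$ are independent. The parameter α has a bounded density ρ on a bounded Euclidean set. The density $p$ of τ is locally bounded, and it is monotone on each of $]-\infty;-T_0]$ and $[T_0;\infty[$ for some $T_0\ge0$. It may be improper, as long as the posterior is proper. Either of σ and α may instead be known, in which case it is omitted from the state. These assumptions are in force throughout.

With Λ positive definite, we consider three specifications of β:

- **(A)** $\beta=\beta_0$ is known.
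- **(B)** $\beta\mid\sigma\sim N(\beta_0,\sigma^2\Lambda)$, independently of γ and α.
- **(C)** $\beta\sim N(\beta_0,\Lambda)$, independently of γ, τ and α.

In case (B) we write $\beta=\beta_0+\sigma\Lambda^{1/2}\gamma_0$ and append $\gamma_0$ to γ. This is case (A) with a larger $Z$. In case (C) we write $\beta=\beta_0+\Lambda^{1/2}b$ and let $D$ have rows $d_i^{\mathrm T}\Lambda^{1/2}$. In proofs we transform the covariates so that $\Lambda=I$. In cases (A) and (B), $b$ is absent and is read as zero.

Let $\ell_i(t)=-\log f(y_i;g^{-1}(t+d_i^{\mathrm T}\beta_0))+\text{const}$ and $\ell(\eta)=\sum_i\ell_i(\eta_i)$. The posterior density of $x=(b,\gamma,\tau,\alpha)$ is
$$\pi(x)\propto\exp\left(-\tfrac12\|b\|^2-\tfrac12\|\gamma\|^2-\ell(\eta)\right)p(\tau)\rho(\alpha),\qquad \eta=Db+\sigma Q\gamma .\tag{3}$$
The state space is $\{\pi>0\}$, and we put $U=-\log\pi$.

Each $\ell_i$ is a convex function of the canonical parameter, which is monotone in $t$. Hence $\ell_i$ is continuous and quasi-convex. It is also bounded below. Indeed, for a fixed $\theta_0$, the integral $\int e^{\theta(z-y_i)}\nu(dz)$ is at least the smaller of the integrals of $e^{\theta_0(z-y_i)}$ over $\{z\le y_i\}$ and $\{z\ge y_i\}$ (cf. Appendix A of CMW). We choose the constants so that $\ell_i\ge0$. Then for every $K\ge 0$,
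$$\ell_i(t')\le\ell_i(t)+\max_{[-K;K]}\ell_i\quad\text{if $t'$ lies between $t$ and a point of }[-K;K].\tag{4}$$

As in CMW, the main examples are (i) the Poisson-log normal model, (ii) the binomial-logit model and (iii) the exponential-log model. In model (i),
$$\ell_i(t)=c_ie^t-y_it+\text{const},\qquad c_i>0.\tag{5}$$
After a change of sign of $D$, $Z$ and $t$, model (iii) also has the form (5), with $y_i$ replaced by 1.

### 2.2 Description of algorithms

At each iteration one block $j$ among $b,\gamma,\tau,\alpha$ is selected, with fixed probability $w_j>0$. It receives a Metropolis-Hastings update with proposal density $q_j(x,x')$, where $x'$ differs from $x$ only in block $j$. The transition kernel $P=\sum_jw_jP_j$ is reversible.

In the *hybrid random walk algorithm*, each block has centred Gaussian increments with an arbitrary fixed positive definite covariance matrix.

In the *hybrid truncated Langevin algorithm*, the proposal for γ is instead $N(\xi(x),hI)$ with
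$$\xi(x)=(1-h/2)\gamma+(h/2)\sigma Q^{\mathrm T}R(x),\qquad 0<h<2,\tag{6}$$
where $R$ is bounded and measurable. For this algorithm we assume that σ or α is unknown, since the remaining case is Theorem 2 of CMW.

We write
$$F_j(x,x')=\min\{\pi(x)q_j(x,x'),\,\pi(x')q_j(x',x)\}.$$
The acceptance probability of block $j$ is $\mathrm{Acc}_j(x)=\int F_j(x,x')\,dx_j'/\pi(x)$. The Dirichlet form of $P$ is $\mathcal E=\sum_jw_j\mathcal E_j$, where
$$\mathcal E_j(\psi)=\tfrac12\iint(\psi(x)-\psi(x'))^2F_j(x,x')\,dx_j'\,dx .$$

## 3 Geometric ergodicity

Below, $C$ and $c$ denote positive constants which may change from line to line, but do not depend on the state or on test functions.

We call the algorithm geometrically ergodic if, for some $r<1$ and some π-almost everywhere finite $V$,
$$\|P^m(x,\cdot)-\pi\|_{\mathrm{TV}}\le CV(x)r^m,\qquad m=1,2,\dots\tag{7}$$
For a reversible kernel, (7) implies the Poincaré inequality
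$$\mathrm{Var}_\pi(\psi)\le C\,\mathcal E(\psi),\qquad\psi\in L^2(\pi),\tag{8}$$
and a central limit theorem for every $\psi\in L^2(\pi)$ (Roberts and Rosenthal, 1997).

Our proofs cover the tails of π by sets on which some block can raise the density substantially. Call a measurable set $G$ a *descent set* for block $j$ if there are $\kappa\in\,]0;1]$ and a proposal density $k\le Cq_j$ for that block such that, for every $x\in G$, $k(x,\cdot)$ gives probability at least κ to the states $x'$ with
$$\pi(x')k(x',x)\ge(40/\kappa)\,\pi(x)k(x,x').\tag{9}$$
For a random walk block we always take the increment under $k$ to be uniform on a bounded symmetric set $W$. It then suffices that a fraction κ of the increments in $W$ multiply π by at least $40/\kappa$.

Let $\mathcal C_L$ be the set of states with $\|b\|,\|\gamma\|,|\tau|\le L$.

**Lemma 1.** *Consider either algorithm, and let $p$ be bounded and integrable if σ is unknown. If the complement of some $\mathcal C_L$ is covered by at most ten descent sets, then (7) holds for every state $x$, with $V=\pi^{-1/2}$.*

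*Proof.* See Appendix A. □

### 3.1 Known or conjugate regression parameter

The condition on the prior is that, for some $a>0$ and $T\ge T_0$,
$$p(\tau+a)\le p(\tau)/2\quad\text{and}\quad p(-\tau-a)\le p(-\tau)/2\qquad\text{for all }\tau\ge T.\tag{10}$$
We regard (10) as satisfied when σ is known. Under (10), $p$ decreases outwards in both tails and is bounded and integrable.

**Theorem 1.** *Consider any GLMM as in Section 2.1, with β specified by (A) or (B). Each of the two algorithms in Section 2.2 is geometrically ergodic if and only if (10) holds. In that case (7) holds for every state, with $V=\pi^{-1/2}$.*

*Proof.* For later use we allow the block $b$ to be present, and prove two statements.

(I) Under (10), for each $L_0$ there is an $L$ such that three descent sets cover the states outside $\mathcal C_L$ with $\|b\|\le L_0$.

(II) Inequality (8) implies (10).

When $b$ is absent, the theorem follows from (I), (II) and Lemma 1.

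*Re (I).* We consider only states with $\|b\|\le L_0$, so $Db$ is bounded.

*Large σ.* Let $m$ be a positive integer and $T_+=T+ma+1$. If $\tau\ge T_+$ and $t\in[ma;ma+1]$, then $p(\tau-t)\ge2^mp(\tau)$. Replacing τ by $\tau-t$ moves each $\eta_i$ towards $(Db)_i$. By (4), $\ell(\eta)$ increases by at most a constant which does not depend on $m$. Fix $m$ so large that π is multiplied by at least 80. Then $\{\tau\ge T_+\}$ is a descent set, with $W=\pm[ma;ma+1]$ and $\kappa=1/2$.

*Large γ.* Let $\tau\le T_+$, or let σ be known. Consider first the random walk update. As in Jarner and Hansen (2000), we look for a set of favourable increments of fixed volume. Here it comes from the design matrix.

The hyperplanes orthogonal to the nonzero rows of $Z$ divide $\mathbb R^d$ into finitely many closed convex cones with nonempty interior. So there is a $\delta>0$ such that each cone contains a ball of radius δ lying in the unit ball. Given $\gamma\ne0$, choose a cone containing $B\gamma$, where $B=B(\alpha)$, and let $O$ be its ball. By (2), the set
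$$\gamma/\|\gamma\|+(2c_0)^{-1}B^{-1}O$$
contains a ball of radius $\delta/(2c_0^2)$. For each $w$ in this set, $Bw$ belongs to the chosen cone. Therefore
$$\big\|w-\gamma/\|\gamma\|\big\|\le1/2,\qquad (Qw)_i(Q\gamma)_i\ge0,\quad i=1,\dots,n.$$

Replace γ by $\gamma-w$. By the first inequality, $\|\gamma\|^2/2$ decreases by at least $\|\gamma\|/2-9/8$. By the second, and since $\sigma Qw$ and $Db$ are bounded, the new value of $\eta_i$ lies between $\eta_i$ and a point of a fixed bounded interval. By (4), $U$ thus decreases by at least $\|\gamma\|/2-C$. The increments $-w$ fill at least a fixed fraction of the ball of radius $3/2$. Hence the states under consideration with $\|\gamma\|\ge L_1$ form a descent set when $L_1$ is large.

For the truncated Langevin update we follow the proof of Theorem 2 of CMW. Take $k=q_\gamma$ and put $\vartheta=1-h/2\in\,]0;1[$. With probability at least $1/2$ the proposal is $\gamma'=\vartheta\gamma+O(1)$, uniformly in the states considered. Then $\eta'=\vartheta\eta+O(1)$ is a convex combination of η and a bounded vector, so $\ell(\eta')\le\ell(\eta)+C$ by (4). The logarithm of the Hastings ratio is therefore at least
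$$\frac{1-\vartheta^2}{2}\|\gamma\|^2-\frac{(1-\vartheta^2)^2}{2h}\|\gamma\|^2-C(1+\|\gamma\|)=\frac{h(1-\vartheta^2)}{8}\|\gamma\|^2-C(1+\|\gamma\|).$$
This gives (9) with $\kappa=1/2$ for $\|\gamma\|\ge L_1$, when $L_1$ is large.

*Small σ.* Let $\|\gamma\|\le L_1$ and $\tau\le-(T+m'a+1)$, and increase τ by $t\in[m'a;m'a+1]$. Then $p$ is multiplied by at least $2^{m'}$. The new σ is at most 1, so the new η is bounded independently of $m'$. For a large integer $m'$ we obtain a third descent set. The states not yet covered lie in some $\mathcal C_L$, which proves (I).

*Re (II).* We use test functions concentrated near $\gamma=0$, where the likelihood does not depend on τ. Let χ be a bounded function of τ, let $v_\epsilon$ be the volume of the ball $\{\|\gamma\|\le\epsilon\}$, and put
$$\psi_\epsilon(x)=\chi(\tau)\,1(\|\gamma\|\le\epsilon).$$
Then $\mathcal E_b(\psi_\epsilon)=\mathcal E_\alpha(\psi_\epsilon)=0$. Since $F_\gamma(x,x')\le\pi(x')\sup q_\gamma$, we have
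$$\mathcal E_\gamma(\psi_\epsilon)\le Cv_\epsilon\,\pi(\chi^2).$$
By (3) and Fatou's lemma,
$$\liminf_{\epsilon\to0}\pi(\psi_\epsilon^2)/v_\epsilon\ge c\int\chi^2p\,d\tau .$$

Take first $\chi=1$. Then $\mathcal E_\tau(\psi_\epsilon)=0$, so (8) and the last two displays give $\int p<\infty$. Hence $p$ decreases outwards in both tails.

Next let χ vanish on a set of posterior probability at least $1/2$. The variances of χ and $\psi_\epsilon$ are then at least half their second moments. Put
$$\mathcal D(\chi)=\iint(\chi(\tau)-\chi(\tau'))^2\min\{p(\tau),p(\tau')\}\,q_\tau(\tau,\tau')\,d\tau'\,d\tau .$$
As $\ell\ge0$, we have $\mathcal E_\tau(\chi)\le C\mathcal D(\chi)$ and $\mathcal E_\tau(\psi_\epsilon)\le Cv_\epsilon\mathcal D(\chi)$. Applying (8) to χ gives $\pi(\chi^2)\le C\mathcal D(\chi)$. Applying it next to $\psi_\epsilon$ and letting $\epsilon\to0$ gives
$$\int\chi^2p\,d\tau\le C\,\mathcal D(\chi).$$

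If (10) fails, then for each $N$ there is an interval $I$ of length $N$, outside $]-N;N[$, on which $p\ge\frac12\sup_Ip>0$. Let $\chi(\tau)$ be the distance from τ to the complement of $I$. For large $N$ the last inequality applies. Its left side is at least $N^3\sup_Ip/24$. Since χ is 1-Lipschitz and vanishes outside $I$, its right side is at most $CN\sup_Ip$. This is a contradiction for large $N$. □

**Remark 1:** Condition (10) holds for inverse gamma priors on σ², and for half-Cauchy, half-normal, exponential, log-normal and bounded uniform priors on σ. It fails for a Student $t$ prior on log σ. It also fails for every improper prior, including the flat prior on σ, even when the posterior is proper. The necessary condition of Jarner and Tweedie (2003) concerns the tails of the target, whereas (10) concerns the prior, however informative the data are.

**Remark 2:** Let β, σ and α be known. Theorem 1 then gives geometric ergodicity of random walk Metropolis without the link conditions and the invertibility assumption of CMW. Their conclusion in the $V$-norm, with $V=\pi^{-1/2}$, also holds, by the following argument of Jarner and Hansen (2000).

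By (4), $U(t\gamma')-U(\gamma')\ge(t^2-1)\|\gamma'\|^2/2-C$ for $t\ge1$. So for fixed $K$, the set
$$\{\gamma':\|\gamma'-\gamma\|\le K,\ |U(\gamma')-U(\gamma)|\le K\}$$
meets each ray from the origin in a set of diameter $O(1/\|\gamma\|)$, and its volume tends to zero as $\|\gamma\|\to\infty$. Thus the proposed change $u$ in $U$ satisfies $|u|\to\infty$ in probability. By (I), $u\le C-\|\gamma\|/2$ with probability bounded below.

Now $PV/V$ is the mean of a quantity equal to $e^{u/2}$ for $u\le0$ and to $1-e^{-u}+e^{-u/2}$ for $u>0$. Hence $PV/V\le5/4$ and $\limsup_{\|\gamma\|\to\infty}PV/V<1$. Since compact sets are small, this is the drift condition for geometric convergence in the $V$-norm (Meyn and Tweedie, 1993, Theorem 16.0.1).

### 3.2 Independent Gaussian prior on the regression parameter

Under (C), large values of $Db$ and $S$ may cancel in η, and a decrease of σ destroys the cancellation. For likelihoods of the form (5), the effect of this is governed by the condition
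$$d_i^{\mathrm T}\Lambda d_j>0\qquad\text{whenever }d_i\ne0\text{ and }d_j\ne0.\tag{11}$$
The left side is the prior covariance of $d_i^{\mathrm T}\beta$ and $d_j^{\mathrm T}\beta$.

**Proposition 1.** *Consider model (i) with some $y_i>0$, or model (iii), with the prior (C). Suppose that α is known, that $QQ^{\mathrm T}$ is invertible, and that for some $s>0$,*
$$p(\tau)\ge\exp(-e^{s\tau})\quad\text{for all large }\tau.\tag{12}$$
*If (11) fails, then the hybrid random walk algorithm is not geometrically ergodic, whatever the proposal covariances.*

*Proof.* See Appendix B. □

All the priors with unbounded support named in Remark 1 satisfy (12). For the positive result we assume that each $\ell_i$ is twice continuously differentiable, with
$$|\ell_i''|\le C(1+|\ell_i'|).\tag{13}$$
For such $\ell_i$, (13) follows from the first link condition in Theorem 1 of CMW, and it holds in models (i)–(iii). It is a one-dimensional form of the smoothness condition of Zhang *et al.* (2020), which Power (2026) uses to bound acceptance probabilities.

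**Theorem 2.** *Consider a GLMM as in Section 2.1 with the prior (C). Assume (13) and one of the following:*

*(a) σ is known, or its prior support is bounded above;*

*(b) each $\ell_i''$ is bounded;*

*(c) the model is (i) or (iii), and (11) holds.*

*Then the hybrid random walk algorithm is geometrically ergodic if and only if (10) holds. In that case (7) holds for every state, with $V=\pi^{-1/2}$.*

*Proof.* Necessity is statement (II) in the proof of Theorem 1. Assume (10). By statement (I) and Lemma 1, it suffices to cover $\{\|b\|>L_0\}$ by four descent sets for some $L_0$. Fix $T_1\ge T+1$, and in case (a) take it so large that $\tau\le T_1$ for all states. We treat separately (III) the states with $\tau\le T_1$ and (IV) those with $\tau>T_1$.

Both parts use the following observation. Suppose that on some set of states, every increment $z$ of a given block with $\|z\|\le1$ changes $U$ by at most $v\cdot z+C(1+H)\|z\|^2$, where $v=v(x)$ and $H=H(x)\ge0$. Then for each $\epsilon>0$ there is a $C_\epsilon$ such that the states in this set with
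$$\|v\|>\epsilon H+C_\epsilon\tag{14}$$
form a descent set. To see this, let $\delta=\min\{1/3,\epsilon/(9C)\}$ and let $W$ be the centred ball of radius $3\delta$. The ball of radius δ around $-2\delta v/\|v\|$ is a fixed fraction of $W$. Its increments decrease $U$ by at least
$$\delta\|v\|-9C\delta^2(1+H)\ge\delta(C_\epsilon-\epsilon),$$
which is as large as required when $C_\epsilon$ is large. Below, $\epsilon\le1$ and constants without a subscript do not depend on ε.

*Re (III).* By (13) and Gronwall's inequality, for $u$ in a bounded interval,
$$\ell_i(t+u)\le\ell_i(t)+u\ell_i'(t)+C(1+|\ell_i'(t)|)u^2.\tag{15}$$
Let $\lambda^0=\nabla\ell(\eta)$. Since σ is bounded, the observation applies to $b$ with $v=b+D^{\mathrm T}\lambda^0$ and $H=\|\lambda^0\|$. It applies to γ with $v=\gamma+\sigma Q^{\mathrm T}\lambda^0$ and $H=\sigma\|\lambda^0\|$.

Put $\lambda_i=\lambda_i^0$ if $|\eta_i|\ge1$ and $\lambda^0_i\eta_i>0$, and put $\lambda_i=0$ otherwise. We claim that $\lambda-\lambda^0$ is bounded. For $|\eta_i|<1$ this follows from continuity. If $\lambda_i^0\eta_i<0$, then quasi-convexity gives $\ell_i(\eta_i)\le\ell_i(0)$. Also, (15) with a small fixed $|u|$ and $\ell_i\ge0$ gives $|\ell_i'|\le C(1+\ell_i)$. This proves the claim.

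Outside two descent sets of the form (14), the vectors $e_1=b+D^{\mathrm T}\lambda$ and $e_2=\gamma+\sigma Q^{\mathrm T}\lambda$ therefore satisfy, with a larger $C_\epsilon$,
$$\|e_1\|\le\epsilon\|\lambda\|+C_\epsilon,\qquad\|e_2\|\le\epsilon\sigma\|\lambda\|+C_\epsilon.\tag{16}$$
We show that for a small fixed ε, (16) forces λ, and hence $b$, to be bounded. We may assume that $\epsilon\|\lambda\|\ge C_\epsilon$. Since
$$0\le\lambda\cdot\eta=(e_1-b)\cdot b+(e_2-\gamma)\cdot\gamma\le\tfrac12\left(\|e_1\|^2+\|e_2\|^2-\|b\|^2\right),$$
we get $\|b\|\le C\epsilon\|\lambda\|$, and so $\|D^{\mathrm T}\lambda\|\le C\epsilon\|\lambda\|$.

Let $\mathcal K$ be the cone of vectors whose $i$th coordinate is a nonnegative multiple of $\lambda_i$ for each $i$. Only finitely many such cones occur. By Hoffman (1952), the distance from a point λ of a polyhedral cone $\mathcal K$ to $\mathcal K\cap\ker D^{\mathrm T}$ is at most a constant times $\|D^{\mathrm T}\lambda\|$. So there is a $\tilde\lambda\in\mathcal K$ with
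$$D^{\mathrm T}\tilde\lambda=0,\qquad\|\tilde\lambda-\lambda\|\le C\epsilon\|\lambda\|.$$
By the definition of λ,
$$\|\tilde\lambda\|\le\sum_i|\tilde\lambda_i|\le\tilde\lambda\cdot\eta.\tag{17}$$

For each cone $\mathcal K$ which occurs, fix one state at which it occurs, and write the η of that state as $\eta^*=Db^*+Zu^*$. Then (17) also holds with $\eta^*$ in place of η, so $\|\tilde\lambda\|\le Z^{\mathrm T}\tilde\lambda\cdot u^*\le C\|Z^{\mathrm T}\tilde\lambda\|$. By (2), the vector $\zeta=Q^{\mathrm T}\tilde\lambda$ thus satisfies $c\|\tilde\lambda\|\le\|\zeta\|\le C\|\tilde\lambda\|$.

Fix ε so small that
$$\|\lambda\|\le2\|\tilde\lambda\|\qquad\text{and}\qquad\|Q^{\mathrm T}\lambda-\zeta\|+\epsilon\|\lambda\|\le\|\zeta\|/2.$$
By (16), $\|\gamma+\sigma\zeta\|\le\sigma\|\zeta\|/2+C_\epsilon$. Now (17) gives
$$\|\tilde\lambda\|\le\sigma\zeta\cdot\gamma\le\sigma\|\zeta\|\left(C_\epsilon-\sigma\|\zeta\|/2\right)\le C_\epsilon^2/2 .$$
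So λ is bounded. This completes (III), and with it case (a).

*Re (IV).* Decrease τ by $\log(1+\delta)$, where $\delta\in[\delta_0;2\delta_0]$ and $\delta_0\le1/2$ is chosen below. This does not decrease $p$, and it changes η to $(\eta+\delta Db)/(1+\delta)$. By (4), $U$ changes by at most $\Delta+C$, where
$$\Delta=\ell(\eta+\delta Db)-\ell(\eta).$$
We show that outside one descent set for $b$, $\Delta\to-\infty$ uniformly as $\|b\|\to\infty$. The remaining states with large $\|b\|$ then form a descent set for τ, with $\kappa=1/2$.

In case (b), the observation applies to $b$ with $H=0$. Outside the resulting descent set, $b+D^{\mathrm T}\nabla\ell(\eta)$ is bounded. Hence
$$\Delta\le\delta\,\nabla\ell(\eta)\cdot Db+C\delta^2\|b\|^2\le-\delta\|b\|^2+C\delta\|b\|+C\delta^2\|b\|^2 ,$$
and it suffices to take $\delta_0$ small.

In case (c), let $i$ and $j$ range over the nonzero rows of $D$. Put $m_i=c_ie^{\eta_i}$ and $M=\sum_im_i$. By (5), the observation applies to $b$ with $H=M$. Outside the resulting descent set,
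$$\Big\|b+\sum_im_id_i\Big\|\le\epsilon M+C_\epsilon .$$
Thus $\|b\|\le CM+C_\epsilon$, so $M\to\infty$ as $\|b\|\to\infty$. For a small fixed ε, (11) gives $d_j\cdot b\le-cM$ for all $j$ once $\|b\|$ is large. Then
$$\Delta=\sum_im_i\left(e^{\delta d_i\cdot b}-1\right)-\delta\sum_iy_i\,d_i\cdot b\le-M\left(1-e^{-c\delta_0M}\right)+C\delta_0(M+C_\epsilon).$$
This tends to $-\infty$ when $\delta_0$ is small. □

**Corollary 1.** *Consider the hybrid random walk algorithm with the prior (C). In model (ii) it is geometrically ergodic if and only if (10) holds. In model (i) with some $y_i>0$ and in model (iii), suppose that α is known, $QQ^{\mathrm T}$ is invertible and (12) holds. Then it is geometrically ergodic if and only if both (10) and (11) hold.*

*Proof.* Model (ii) satisfies (b). For the other models, combine Theorem 2, Proposition 1 and statement (II). □

**Remark 3:** Case (b) also covers the binomial-probit model. If the model has an intercept which is a priori independent of the other coefficients, then (11) can always be arranged by increasing its prior variance. For example, take model (i) as in Corollary 1, with an inverse gamma prior on σ², an intercept, and one covariate taking the two values $\pm1$. With independent Gaussian priors on the two coefficients, the algorithm is geometrically ergodic exactly when the intercept has strictly larger prior variance than the slope.

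## 4 Discussion

The two obstructions have different causes. Under an improper or very heavy-tailed prior, states with γ near zero and σ large are left too slowly, because there the update of σ sees only the prior. In Proposition 1 the prior of σ may be light-tailed, but large fixed and random effects cancel in such a way that no single block can move. Both kinds of state lie far out in the tails, so a simulation of moderate length may not reveal them.

Our results are qualitative, and we have not tracked how the rate depends on $n$ and $d$. They concern random scans and a single unbounded scale parameter. Flat priors on β, deterministic scans and several separately updated unbounded variance components are not covered. Under (C) we have proved sufficiency only for random walk updates, and the necessity of (11) only under the assumptions of Proposition 1.

## Appendix A

*Proof of Lemma 1.* We first prove (8) by combining a bound on the tails with a local Poincaré inequality, as Bakry *et al.* (2008) do for diffusions. Norms of functions are $L^2$ norms with weight π.

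Let $G$ be a descent set for block $j$. For $x\in G$, integrate
$$\psi(x)^2\le2\psi(x')^2+2(\psi(x)-\psi(x'))^2$$
against $k(x,x')$ over the states $x'$ satisfying (9). For these states, $\pi(x)k(x,x')$ is at most $(\kappa/40)\pi(x')k(x',x)$, and hence also at most $CF_j(x,x')$. Multiplying by $\pi(x)/\kappa$ and integrating over $G$ gives
$$\int_G\psi^2\pi\le\frac1{20}\|\psi\|^2+C\mathcal E_j(\psi).\tag{18}$$
The bound by $CF_j$ also shows that $\mathrm{Acc}_j\ge c$ on $G$.

Enlarge $L$ so that $\pi(\mathcal C_L)>0$. On $\mathcal C_L$, π is within constant factors of a product $\omega=\prod_j\omega_j$ of bounded probability densities, and each $q_j$ is bounded below. Hence
$$F_j(x,x')\ge c\,\pi(x)\,\omega_j(x_j'),\qquad x,x'\in\mathcal C_L.\tag{19}$$
In particular, every $\mathrm{Acc}_j$ is bounded below on $\mathcal C_L$. The Efron-Stein inequality states that
$$\mathrm{Var}_\omega(\psi)\le\tfrac12\sum_j\iint(\psi(x)-\psi(x'))^2\omega(x)\omega_j(x_j')\,dx_j'\,dx.$$
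With (19), it gives $\int_{\mathcal C_L}\psi^2\pi\le C\mathcal E(\psi)$ whenever $\omega(\psi)=0$. Adding the at most ten inequalities (18) yields $\|\psi\|^2\le\frac12\|\psi\|^2+C\mathcal E(\psi)$ for such ψ, and (8) follows.

Each Gaussian random walk kernel $P_j$ is a positive operator (cf. Baxendale, 2005). This follows from
$$\min\{\pi(x),\pi(x')\}=\int_0^\infty1(\pi(x)>t)\,1(\pi(x')>t)\,dt$$
and the positive definiteness of the Gaussian density. So $P\ge0$ for the random walk algorithm, and $P\ge-w_\gamma>-1$ for the Langevin algorithm. By (8), $P$ has norm less than one on the functions with mean zero.

It remains to treat an arbitrary initial state $x$. For a set $J$ of blocks, let $X_J$ consist of the states which agree with $x$ outside $J$, with the measure $\pi(x')\,dx_J'$. For $J=\emptyset$ this is a point of mass $\pi(x)$. Since $\ell\ge0$ and all prior factors are bounded and integrable, the mass of $X_J$ is bounded uniformly in $x$. The chain on $X_J$, killed when a proposal outside $J$ is accepted, has the self-adjoint kernel
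$$K_J=\sum_{j\in J}w_jP_j+\sum_{j\notin J}w_j(1-\mathrm{Acc}_j).$$
With all integrals taken over $X_J$,
$$\langle\psi,(I-K_J)\psi\rangle=\sum_{j\in J}w_j\mathcal E_j(\psi)+\sum_{j\notin J}w_j\int \mathrm{Acc}_j\,\psi^2\pi .$$

Suppose that $J$ omits some block. For a descent set whose block is in $J$, the proof of (18) is valid on $X_J$. On each of the other descent sets, and on $\mathcal C_L$, some $\mathrm{Acc}_j$ with $j\notin J$ is bounded below. Summing gives
$$\|\psi\|^2\le\tfrac12\|\psi\|^2+C\langle\psi,(I-K_J)\psi\rangle .$$
The lower bound on $P$ also holds for $K_J$. Hence $\|K_J\|\le r<1$, uniformly in $x$.

Consider the state at time $m$, on the event that $J$ is exactly the set of blocks which have accepted a proposal so far. Let $u_m^J$ be its density with respect to the measure on $X_J$. Then $\|u_0^\emptyset\|=\pi(x)^{-1/2}$, the other $u_0^J$ vanish, and
$$u_{m+1}^J=K_Ju_m^J+\sum_{j\in J}w_j\,\mathcal T_ju_m^{J\setminus\{j\}} .$$
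Here $\mathcal T_ju(x'')=u(x')F_j(x',x'')/\pi(x'')$, where $x'$ is $x''$ with block $j$ reset to $x_j$. Since
$$F_j(x',x'')^2\le\pi(x')q_j(x',x'')\,\pi(x'')\sup q_j,$$
we have $\|\mathcal T_j\|^2\le\sup q_j$.

By induction on the size of $J$, increasing $r<1$ as needed, $\|u_m^J\|\le C\pi(x)^{-1/2}r^m$ for every $J$ which omits a block. By the Cauchy-Schwarz inequality, the total probability of these events obeys the same bound. When $J$ contains all blocks, $K_J=P$, and the recursion gives the same bound for $\|u_m^J-\pi(u_m^J)\|$. Together these bounds give (7) with $V=\pi^{-1/2}$. □

## Appendix B

*Proof of Proposition 1.* By statement (II) in the proof of Theorem 1 we may assume (10), so $p$ is bounded. As in Roberts and Tweedie (1996) and Proposition 1 of CMW, we exhibit states at which the acceptance probability tends to zero.

Use the form (5), and label the observations so that $d_1\ne0$, $d_2\ne0$ and $d_1\cdot d_2\le0$. For large $N$ define the state $x_N$ by
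$$b=-Nd_1+\sqrt N\,d_2,\qquad\sigma=N^2,\qquad c_1e^{\eta_1}=N,\qquad\eta_i=0\ \ (i\ne1),$$
with $S=\eta-Db$ and $\gamma=Q^{\mathrm T}(QQ^{\mathrm T})^{-1}S/\sigma$. Then $\gamma=O(1/N)$, $\ell(\eta)=O(N)$, and
$$S_1\ge N\|d_1\|^2,\qquad S_2\le-\sqrt N\,\|d_2\|^2 .\tag{20}$$
In each block we fix the increment and let $N\to\infty$. Constants may now depend on the increment.

An increment $z$ of $b$ changes $U$ by
$$N\left(e^{d_1\cdot z}-1-d_1\cdot z\right)+O(\sqrt N).$$
This tends to infinity unless $d_1\cdot z=0$.

For γ, choose $i$ with $y_i>0$, so that $\ell_i(t)\ge c|t|-C$. An increment $z$ changes $U$ by at least $cN^2|(Qz)_i|-O(N)$. This tends to infinity for almost every $z$.

An increment $t$ of τ changes η to $\eta'=\eta+(e^t-1)S$. By (20), $\eta_1'\ge cN$ if $t>0$, and $\eta_2'\ge c\sqrt N$ if $t<0$. In both cases $\ell(\eta')\ge\exp(c\sqrt N)$ for large $N$. By (12), the Metropolis ratio is at most
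$$(\sup p)\exp\left(e^{s\tau}+\ell(\eta)-\ell(\eta')\right).\tag{21}$$
Since $e^{s\tau}=N^{2s}$, this tends to zero.

By dominated convergence, $\mathrm{Acc}_b$, $\mathrm{Acc}_\gamma$ and the upper bound on $\mathrm{Acc}_\tau$ obtained from (21) are continuous functions of the state for large τ, and all three tend to zero along $x_N$. So there are balls $G_N$ around $x_N$, with $0<\pi(G_N)\le1/2$, such that
$$\frac{\mathcal E(1_{G_N})}{\mathrm{Var}_\pi(1_{G_N})}\le2\sup_{x\in G_N}\sum_jw_j\mathrm{Acc}_j(x)\to0 .$$
Thus (8) fails, and the algorithm is not geometrically ergodic. □

## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34**, 4022–4071.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

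Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* **13**, 60–66.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15**, 700–738.

Bhattacharya, R. and Jones, G. L. (2023). Explicit constraints on the geometric rate of convergence of random walk Metropolis-Hastings. arXiv:2307.11644.

Christensen, O. F., Møller, J. and Waagepetersen, R. P. (2001). Geometric ergodicity of Metropolis-Hastings algorithms for conditional simulation in generalized linear mixed models. *Methodol. Comput. Appl. Probab.* **3**, 309–327.

Christensen, O. F. and Waagepetersen, R. (2002). Bayesian prediction of spatial count data using generalized linear mixed models. *Biometrics* **58**, 280–286.

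Diggle, P. J., Tawn, J. A. and Moyeed, R. A. (1998). Model-based geostatistics (with discussion). *Appl. Statist.* **47**, 299–350.

Fort, G., Moulines, E., Roberts, G. O. and Rosenthal, J. S. (2003). On the geometric ergodicity of hybrid samplers. *J. Appl. Probab.* **40**, 123–146.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265.

Jarner, S. F. and Hansen, E. (2000). Geometric ergodicity of Metropolis algorithms. *Stoch. Proc. Appl.* **85**, 341–361.

Jarner, S. F. and Tweedie, R. L. (2003). Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli* **9**, 559–578.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov chains and stochastic stability*. Springer, London.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22**, 59–73.

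Power, S. (2026). Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

Rao, Y. and Roy, V. (2021). Block Gibbs samplers for logistic mixed models: convergence properties and a comparison with full Gibbs samplers. *Electron. J. Statist.* **15**, 5598–5625.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2**, 13–25.

Roberts, G. O. and Tweedie, R. L. (1996). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika* **83**, 95–110.

Roy, V. and Zhang, L. (2023). Convergence of position-dependent MALA with application to conditional simulation in GLMMs. *J. Comput. Graph. Statist.* **32**, 501–512.

Wang, X. and Roy, V. (2018). Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. *Electron. J. Statist.* **12**, 4412–4439.

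Zhang, J., He, T., Sra, S. and Jadbabaie, A. (2020). Why gradient clipping accelerates training: a theoretical justification for adaptivity. *International Conference on Learning Representations*.
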